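\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tZ}{\tilde{\mathbf{Z}}}
\newcommand{\tK}{\tilde{\mathbf{K}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Point Process Convergence for Multivariate Extremes]
{A Short Proof of Point Process Convergence for Multivariate Dynamical Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

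\keywords{Multivariate extremes, point processes, tail process, Laplace functional, spectral measure}
\subjclass[2020]{60G70, 60G55, 37A50}

\begin{abstract}
We give a short, self-contained proof of Corveddu's limit theorem for clusters of multivariate extremes. The theorem concerns stationary sequences which admit normalizing thresholds and a transformed anchored tail process, and which satisfy a mixing condition $\mathcal D$ and an anticlustering condition $\mathcal D'$. It asserts that the point process of normalized blocks converges to a Poisson process marked by the shapes of the clusters. We code clusters by finite words and write the Laplace functional, up to a small error, as an average of the avoidance probabilities that $\mathcal D$ controls. This removes the need for a convergence-determining class on the space of clusters, for a Kallenberg-type criterion, and for the decoupling of successive blocks. Under the same hypotheses we recover the spectral measure and its de Haan--Resnick representation.
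\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Large observations along the orbit of a chaotic system tend to come in clusters. When several observables are recorded, one cluster may involve different components at different times. The limit law of the componentwise maximum, obtained in~\cite{AFFT26}, retains only the peak of each component. To keep the whole pattern, one cuts the sample into blocks and regards each normalized block as a point in a space of sequences.

This point process was introduced by Basrak, Planini\'c and Soulier~\cite{BPS18} for regularly varying sequences, using the tail process of~\cite{BS09}. They assume that its Laplace functional asymptotically factorizes over the blocks; see also~\cite{FO26} for a recent use of such a hypothesis. Freitas, Freitas and Todd~\cite{FFT25} removed regular variation and replaced the factorization by a much weaker condition, suited to dynamics, which only bounds the correlation between a rare event and the later avoidance of other rare events. Corveddu~\cite[Theorem~3.10]{Cor26} formulated the multivariate theorem, in which every component has its own thresholds. It states that if the transformed anchored tail process exists and conditions $\mathcal D$ and $\mathcal D'$ hold, then the point process of blocks has an explicit marked Poisson limit.

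In~\cite{Cor26} the convergence of the cluster intensities is adapted from~\cite{FFT25}, and the passage to the Poisson limit is not written out. The closest complete argument known to us is therefore that of~\cite[Sections~3.3--3.4 and Appendices~B--D]{FFT25}. It requires a convergence-determining class on a quotient of a sequence space, a conditional limit theorem for one block, a version of Kallenberg's criterion without local compactness, and a blocking argument for asymptotic independence. Here we prove Corveddu's theorem, under its original hypotheses and on the whole time axis, from two elementary observations.

The first is that, after rounding, a cluster is a finite word. A word surrounded by a long run of blanks is a product cylinder, so both the tail process and $\mathcal D$ apply to it directly. A single counting lemma compares the blocks that spell a word with the visits to this cylinder. It gives the limiting intensity, and it also transfers $\mathcal D$ to the blocks.

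The second is that, for a small test function $\varphi$, the Laplace functional is nearly an average of avoidance probabilities. A short time interval rarely contains two clusters. Unless it does, its contribution to $e^{-N_n(\varphi)}$ is
\[
 \Bigl(1-\sum_w c_w\Bigr)+\sum_w c_w\,\one\{\text{the word $w$ does not occur in the interval}\},
 \qquad c_w=1-e^{-\varphi(w)}.
\]
For small $\varphi$ this is a convex combination. The product over the intervals is then a convex combination of events that forbid at most one word in each interval, and these are the events covered by $\mathcal D$. Analytic continuation removes the smallness. Unions of cylinders never enter $\mathcal D$. We also do not use two assumptions made in~\cite{Cor26}: the independence of the radial and angular parts of the tail process, and the existence of a piling measure.

Several ingredients are borrowed. The comparison of runs with blocks goes back to O'Brien~\cite{OB87}. The decomposition at the first exceedance, and the derivation of the polar decomposition by comparing two levels, come from~\cite{BS09} and~\cite[Theorem~2.2]{BPS18}; a quantitative version for regularly varying observables is in~\cite{FFMT26}. Our second observation is a variant of the classical identity between a Laplace functional and the void probability of a thinning~\cite{Kal17}, combined with the classical derivation of the Poisson law from independent increments and orderliness. Reaching longer times by changing the sample size is an idea from~\cite[Chapter~5]{LLR83}. We do not treat the variant of the conditions used in~\cite{FFT25}, where the run length may grow with $n$.

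Section~\ref{sec:setting} states the dependence conditions. Section~\ref{sec:convergence} introduces the clusters and the tail process and proves the limit theorem, Theorem~\ref{thm:main}. Section~\ref{sec:spectral} deduces the spectral representation.

\section{Multivariate thresholds and dependence conditions}\label{sec:setting}

Let $d,m\ge1$ and let $\mathbf X_j=(X_{j,1},\dots,X_{j,d})$ be a stationary sequence in $(\R^m)^d$ under a probability $\mu$. The motivating case is an observable evaluated along the orbits of a measure-preserving map. Only the law of the sequence matters, so we let $j$ range over $\Z$. We are given thresholds $u_{n,i}\colon(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:freq}
 n\mu\bigl(|X_{0,i}|>u_{n,i}(\tau)\bigr)\longrightarrow\tau
 \qquad(\tau>0,\ 1\le i\le d).
\end{equation}
We keep the conventions of~\cite[Section~2.4.1]{FFT25}, whose notation is adopted in~\cite{Cor26}. Thus $u_{n,i}$ is nonincreasing and left continuous, $u_{n,i}^{-1}(y)=\sup\{\tau>0:y\le u_{n,i}(\tau)\}$, and the normalized observations
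\[
 V^n_{j,i}=u_{n,i}^{-1}(|X_{j,i}|)\,\frac{X_{j,i}}{|X_{j,i}|}
\]
lie almost surely in $\mathcal V=(\R^m\cup\{\infty\})\setminus\{0\}$. They satisfy
\begin{equation}\label{eq:inverse}
 |V^n_{j,i}|<\tau\iff |X_{j,i}|>u_{n,i}(\tau).
\end{equation}

Let $\mu_n$ be the law of $V^n$ on $(\mathcal V^d)^\Z$. It is invariant under the shift $(\sigma x)_j=x_{j+1}$. An event $A$ \emph{occurs at $j$} if $\sigma^jx\in A$. An occurrence of $U(\tau)=\{x:\min_i|x_{0,i}|<\tau\}$ is called a \emph{$\tau$-exceedance}. For an interval $J$ and an integer $q\ge0$, put
\[
 \W_J(A)=\bigcap_{j\in J\cap\Z}\sigma^{-j}(A^c),\qquad
 \W^c_J(A)=\W_J(A)^c,\qquad
 A^{(q)}=A\cap\W_{[1,q]}(A).
\]
Let $\mathscr F$ be the class of product cylinders $\{x:x_{j,i}\in H_{j,i}\text{ for }0\le j\le N,\ 1\le i\le d\}$, where $N$ is arbitrary and each $H_{j,i}$ belongs to the field generated by the rectangles $[e_1,f_1)\times\dots\times[e_m,f_m)$. Fix integers $k_n\to\infty$ with $k_n=o(n)$, and let $r_n=\lfloor n/k_n\rfloor$.

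\medskip
\noindent\textbf{Condition $\mathcal D$.} For all $A_0,\dots,A_p\in\mathscr F$ there is a function $\gamma(q,n,t)$, nonincreasing in $t$, with the following two properties. First,
\begin{equation}\label{eq:D}
 \bigl|\mu_n(A_0^{(q)}\cap B)-\mu_n(A_0^{(q)})\mu_n(B)\bigr|\le\gamma(q,n,t),
 \qquad B=\bigcap_{l=1}^p\W_{J_l}(A_l^{(q)}),
\end{equation}
whenever $0\le a_1<b_1\le\dots\le a_p<b_p\le1$ and the intervals $J_l=[(k_na_l-1)r_n,(k_nb_l+1)r_n)$ lie in $[t,\infty)$. Second, $\lim_q\limsup_n n\gamma(q,n,t_n)=0$ for some $t_n$, possibly depending on $q$, with $k_nt_n=o(n)$.

\medskip
\noindent\textbf{Condition $\mathcal D'$.} For every $\tau>0$,
\[
 \Delta(q,\tau):=\limsup_{n\to\infty}n\mu_n\bigl(U(\tau)\cap\W^c_{[q+1,r_n)}(U(\tau))\bigr)\longrightarrow0
 \qquad\text{as }q\to\infty.
\]

Call half-open intervals $J_1<\dots<J_p$ \emph{admissible} if they are disjoint, lie in $[r_n,k_nr_n]$ and are longer than $2r_n$. Such intervals have the form required in~\eqref{eq:D}, and $t_n=o(r_n)$. So for admissible intervals the left side of~\eqref{eq:D} has a uniform bound $\gamma_n(q)$ with
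\begin{equation}\label{eq:gamma}
 \lim_{q\to\infty}\limsup_{n\to\infty}n\gamma_n(q)=0.
\end{equation}
This is all we use of $\mathcal D$, and only for cylinders of measure $O(1/n)$.

\begin{remark}
The condition in~\cite{Cor26} can also be read as requiring~\eqref{eq:D} only when $A_0$ is the set attached to the first interval. That reading suffices too. Given admissible intervals, put $J_0=[r_n-1,3r_n)$ in front of them and attach $A_0$ to it. This is allowed because $k_nb_0=2\le k_na_1$. With $A=A_0^{(q)}$ and $B_0=\W_{J_0}(A)$, splitting $B$ along $B_0$ gives
\[
 |\Cov(\one_A,\one_B)|\le|\Cov(\one_A,\one_{B\cap B_0})|+|\Cov(\one_A,\one_{B_0})|+3r_n\mu_n(A_0)^2 .
\]
This yields~\eqref{eq:gamma} when $\mu_n(A_0)=O(1/n)$.
\end{remark}

\section{Convergence of the multivariate point process}\label{sec:convergence}

\subsection{Space of clusters}

Let $l^d_\infty$ consist of the $x\in(\mathcal V^d)^\Z$ with $\min_i|x_{j,i}|\to\infty$ as $|j|\to\infty$, and let $\tilde\pi(x)$ be the class of $x$ modulo shifts. The space of clusters $E$ is the set of these classes, with the constant sequence $\infty$ removed. Write $v^*=v/|v|^2$ and $\infty^*=0$, and put
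\[
 \dist(x,y)=\inf_{k\in\Z}\sup_{j,i}|x_{j+k,i}^*-y_{j,i}^*|,\qquad
 L(x)=\inf_{j,i}|x_{j,i}|,\qquad E_\tau=\{x\in E:L(x)<\tau\}.
\]
The function $L\colon E\to(0,\infty)$ is continuous. The metric $(\dist(x,y)\wedge1)\vee|L(x)-L(y)|$ is complete and separable, it induces the same topology as $\dist$, and its bounded sets are those contained in some $E_\tau$~\cite[Lemma~2.1 and Section~3.2]{BPS18}.

The $i$-th block $\mathbb X_{n,i}$ agrees with $V^n$ on $[(i-1)r_n,ir_n)$ and equals $\infty$ elsewhere. We study the point process
\begin{equation}\label{eq:Nn}
 N_n=\sum_{i\ge1}\delta_{(i/k_n,\ \tilde\pi(\mathbb X_{n,i}))}
\end{equation}
restricted to $[0,\infty)\times E$. We write $\eta_n=k_n\mu(\tilde\pi(\mathbb X_{n,1})\in\cdot\,)$, a measure on $E$.

We use the standard Laplace criterion~\cite[Proposition~11.1.VIII]{DVJ08}. Boundedly finite random measures $\xi_n$ on a complete separable metric space converge in distribution to $\xi$, for the weak$^\#$ topology, if and only if $\E e^{-\xi_n(f)}\to\E e^{-\xi(f)}$ for every bounded continuous $f\ge0$ with bounded support.

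\subsection{Transformed anchored tail process}

We assume that there is a process $\bY=(\bY_j)_{j\in\Z}$ such that:
\begin{enumerate}
 \item[(T1)] for every $\tau>0$, the finite-dimensional distributions of $\mu_n(\,\cdot\mid U(\tau))$ converge weakly to those of $\tau\bY$;
 \item[(T2)] $\bY\in l^d_\infty$ almost surely;
 \item[(T3)] the event $\{\inf_{j\le-1}\min_i|Y_{j,i}|\ge1\}$ has probability $\vartheta>0$.
\end{enumerate}
These are assumptions (i), (iii) and (iv) of~\cite[Section~3.2]{Cor26}. The transformed anchored tail process $\mathbf Z$ is $\bY$ conditioned on the event in (T3). We put $\tZ=\tilde\pi(\mathbf Z)$ and $\tK=\tZ/L(\tZ)$. From now on \eqref{eq:freq}, (T1)--(T3), $\mathcal D$ and $\mathcal D'$ are in force.

For $0\le s\le\infty$, let $F_s(\tau)=U(\tau)\cap\W_{[-s,0)}(U(\tau))$.

\begin{lemma}\label{lem:tail}
No $|Y_{j,i}|$ has an atom in $(0,\infty)$. There is a constant $\hat\Gamma\in[1,d]$ such that $n\mu_n(U(\tau))\to\tau\hat\Gamma$ for all $\tau>0$, and
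\begin{equation}\label{eq:local}
 n\mu_n(B)\longrightarrow\tau\hat\Gamma\,\mu(\tau\bY\in B)
\end{equation}
for every event $B\subset U(\tau)$ that depends on finitely many coordinates and satisfies $\mu(\tau\bY\in\partial B)=0$. With $\Gamma=\vartheta\hat\Gamma$,
\begin{equation}\label{eq:Gamma}
 \lim_{s\to\infty}\lim_{n\to\infty}n\mu_n(F_s(\tau))
 =\lim_{s\to\infty}\lim_{n\to\infty}n\mu_n(U(\tau)^{(s)})=\tau\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
For $0<a<b<\infty$, the portmanteau theorem, (T1) and~\eqref{eq:freq} give
\[
 \mu(a<|Y_{j,i}|<b)\le\liminf_n\frac{\mu_n(a<|x_{j,i}|<b)}{\mu_n(U(1))}\le b-a,
\]
so there are no atoms. Hence $\mu_n(|x_{0,1}|<\tau)/\mu_n(U(\tau))$ tends to $\mu(|Y_{0,1}|<1)$, which is at least $1/d$ by~\eqref{eq:freq}. Let $\hat\Gamma$ be its reciprocal. Then $n\mu_n(U(\tau))\to\tau\hat\Gamma$, and (T1) gives~\eqref{eq:local}. Taking $B=U(1)$ shows that $\bY\in U(1)$ almost surely. Taking $B=F_s(\tau)$ and letting $s\to\infty$ then gives the limit $\tau\Gamma$. Finally, by stationarity, $F_s(\tau)$ and $U(\tau)^{(s)}$ both have measure $\mu_n(\W_{[0,s)}(U(\tau)))-\mu_n(\W_{[0,s]}(U(\tau)))$.
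\end{proof}

By~\eqref{eq:Gamma}, $\Gamma$ is the constant $\Gamma(\boldsymbol\theta)=\vartheta(\mathbf 1)\hat\Gamma(\mathbf 1)$ of~\cite{Cor26}. Let $(T_i,U_i)$ be the points of a Poisson process on $[0,\infty)^2$ with intensity $\Gamma\,\mathrm{Leb}^2$, and let $\tK_i$ be independent copies of $\tK$, independent of these points. By marking and mapping,
\begin{equation}\label{eq:Ninf}
 N_\infty=\sum_i\delta_{(T_i,\ U_i\tK_i)}
\end{equation}
is a Poisson process with mean measure $\mathrm{Leb}\otimes\eta$, where $\eta=\Gamma\int_0^\infty\mu(u\tK\in\cdot\,)\,du$. In particular $\eta(E_\tau)=\tau\Gamma$, and $\E e^{-N_\infty(f)}=\exp\bigl(-\iint(1-e^{-f})\,dt\,d\eta\bigr)$ for measurable $f\ge0$.

\subsection{Clusters as words}

Choose $z\in(0,1)$ so that, almost surely, no real coordinate of a finite vector $\tau Y_{j,i}$ with $\tau>0$ rational lies in $z+\mathbb Q$. This excludes only countably many $z$.

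Fix an integer $g\ge2$, the \emph{generation}. Cut $[z-g,z+g)^m$ into half-open cubes of side $2^{-g}$. These cubes and the remaining \emph{outer cell} partition $\mathcal V$. A \emph{letter} is a product of $d$ cells, and the \emph{blank} is the product of $d$ outer cells. A \emph{word} $w$ is a finite string of letters, of length $|w|\ge1$, whose first and last letters are not blank.

Every $x\in E$ spells exactly one word, preceded and followed by blanks. Let $C_w$ be the set of clusters that spell $w$. It is Borel, being an injective continuous image of a Borel subset of $l^d_\infty$. These countable partitions of $E$ shrink to points:
\begin{equation}\label{eq:shrink}
 \text{if $G$ is open and $x\in G$, then for all large $g$ the set $C_w$ containing $x$ lies in $G$.}
\end{equation}
Indeed, $|v^*|\le1/(g-1)$ on the outer cell. Within a cube we have $|v^*-y^*|=|v-y|/(|v||y|)$ and $|v-y|\le\sqrt m\,2^{-g}$, and all entries of $x$ have norm at least $L(x)>0$.

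Put $\lambda=m(g+1)$. Every non-blank position is a $\lambda$-exceedance, so a given position is non-blank with $\mu_n$-probability at most $\kappa/n$, for some $\kappa=\kappa(g)$. For an integer $R\ge|w|$, let
\[
 A_{w,R}=\{x:\ x\text{ spells $w$ on $[0,|w|)$ and is blank on the rest of $[-R,R]$}\}.
\]
For fixed $R$ these events are disjoint, and occurrences of any two of them, equal or not, at distinct positions are more than $R$ apart. Since $\sigma^{-R}A_{w,R}\in\mathscr F$, stationarity lets us apply $\mathcal D$ to them.

\begin{lemma}\label{lem:count}
Let $R\ge|w|$ and $q\ge0$, and let $S$ be the number of $j\in[0,r_n)$ with $\sigma^jV^n\in A_{w,R}^{(q)}$. Then
\[
 \limsup_{n\to\infty}k_n\,\E\bigl|\one\{\tilde\pi(\mathbb X_{n,1})\in C_w\}-S\bigr|\le2\Delta(R,\lambda).
\]
\end{lemma}

\begin{proof}
Call a non-blank position $j\in[0,r_n)$ \emph{bad} if $[j-R,j+R+q]\not\subset[0,r_n)$, or if $(j+R,r_n)$ contains a non-blank position. The number $\beta$ of bad positions satisfies
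\[
 k_n\E\beta\le(2R+q)\kappa k_n/n+n\mu_n\bigl(U(\lambda)\cap\W^c_{[R+1,r_n)}(U(\lambda))\bigr).
\]
It is therefore enough to bound the difference in the statement by $2\beta$.

Suppose $\beta\ge1$. Every occurrence counted by $S$, except possibly the last, is bad. So $S\le\beta+1$, and the difference is at most $2\beta$.

Suppose $\beta=0$. If the block is entirely blank, both terms vanish. Otherwise let $j$ be its first non-blank position. The block contains $[j-R,j+R+q]$, and all its non-blank positions lie in $[j,j+R]$. Hence $A_{w,R}$ occurs at no position of the block other than $j$, and it occurs at $j$ exactly when the block spells $w$. In that case $A_{w,R}^{(q)}$ occurs at $j$ too. The two terms are thus equal.
\end{proof}

Condition $\mathcal D$ covers lags only up to about $n$. The next lemma serves only to go beyond the time interval $[0,1]$.

\begin{lemma}\label{lem:rescale}
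For every integer $T\ge1$, the letters of $V^n_0$ and $T^{-1}V^{Tn}_0$ differ with probability $o(1/n)$.
\end{lemma}

\begin{proof}
Fix $i$, and let $v=V^n_{0,i}$ and $v'=T^{-1}V^{Tn}_{0,i}$. For $s>0$, the events $\{|v|<s\}$ and $\{|v'|<s\}$ are nested by~\eqref{eq:inverse}, and both have probability $s/n+o(1/n)$. Take $0<\delta<1$ and apply this to the multiples of $\delta$ in $(0,\lambda+1]$. As $v$ and $v'$ have the same direction, outside an event of probability $o(1/n)$ either both lie in the outer cell or $|v-v'|<\delta$. In the second case their cells can differ only if $v$ lies in the closed $\delta$-neighbourhood $D_\delta$ of the faces of the cubes. By (T1) with $\tau=\lambda+1$,
\[
 \limsup_n n\mu(v\in D_\delta)\le\tau\hat\Gamma\,\mu(\tau Y_{0,i}\in D_\delta).
\]
The right side tends to $0$ with $\delta$, by the choice of $z$.
\end{proof}

\subsection{Convergence of clusters}

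\begin{proposition}\label{prop:mean}
Let $\tau>0$ be rational. Then $\eta_n\to\eta$ weakly as finite measures on $E_\tau$. Moreover, $\eta_n(C_w)\to\eta(C_w)$ for every word $w$ of generation $g\ge\tau+1$ with $C_w\subset E_\tau$.
\end{proposition}

\begin{proof}
Write $F_s=F_s(\tau)$. We first prove both claims with $\eta$ replaced by $\eta^\tau=\tau\Gamma\,\mu(\tau\tZ\in\cdot\,)$, a measure of mass $\tau\Gamma$ carried by $E_\tau$.

Let $w$ be as stated. Since $C_w\subset E_\tau$, every $x\in A_{w,R}$ has a $\tau$-exceedance in $[0,|w|)$. Decompose according to the first one and shift it to the origin. By~\eqref{eq:local},
\[
 n\mu_n(A_{w,R})=\sum_{s=0}^{|w|-1}n\mu_n(\sigma^sA_{w,R}\cap F_s)
 \longrightarrow\tau\hat\Gamma\sum_{s=0}^{|w|-1}\mu(\tau\bY\in\sigma^sA_{w,R}\cap F_s);
\]
the boundaries are null by Lemma~\ref{lem:tail} and the choice of $z$. Since $g\ge\tau+1$, a blank is never a $\tau$-exceedance. So, as $R\to\infty$, the $s$-th event decreases to the event that $\tau\bY$ lies in $F_\infty$, spells $w$ starting at $-s$, and is blank elsewhere. These limiting events partition $\{\tau\bY\in F_\infty,\ \tilde\pi(\tau\bY)\in C_w\}$, which has probability $\vartheta\,\mu(\tau\tZ\in C_w)$. Lemma~\ref{lem:count} with $q=0$, together with $\mathcal D'$, now gives
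\begin{equation}\label{eq:word}
 \eta_n(C_w)\longrightarrow\eta^\tau(C_w).
\end{equation}

Let $G\subset E_\tau$ be open, and let $G_g$ be the union of the sets $C_w\subset G$ of generation $g$. Fatou's lemma and~\eqref{eq:word} give $\liminf_n\eta_n(G)\ge\eta^\tau(G_g)$ for large $g$, and $\eta^\tau(G_g)\to\eta^\tau(G)$ by~\eqref{eq:shrink}. On the other hand, the first $\tau$-exceedance of a block either lies among its first $s$ positions or is an occurrence of $F_s$. Thus
\[
 \eta_n(E_\tau)\le sk_n\mu_n(U(\tau))+n\mu_n(F_s),
\]
and $\limsup_n\eta_n(E_\tau)\le\tau\Gamma$ by~\eqref{eq:Gamma}. The portmanteau theorem gives $\eta_n\to\eta^\tau$ weakly on $E_\tau$.

It remains to identify $\eta^\tau$. Let $u\in(0,1]$ be rational. By~\eqref{eq:word}, $\eta^u$ and $\eta^1$ agree on all sets $C_w\subset E_u$. By~\eqref{eq:shrink} they agree on the open subsets of $E_u$, hence on its Borel subsets. Evaluating them on $\{x\in E_u:x/L(x)\in B\}$ gives
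\[
 \mu(L(\tZ)<u,\ \tK\in B)=u\,\mu(\tK\in B).
\]
So $L(\tZ)$ is uniform on $(0,1)$ and independent of $\tK$. Therefore $\eta^\tau=\Gamma\int_0^\tau\mu(u\tK\in\cdot\,)\,du$, which is the restriction of $\eta$ to $E_\tau$.
\end{proof}

\subsection{The Poisson limit}

Fix a finite nonempty set $W$ of words of one generation, and put $M=(\kappa|W|)^2$. Time intervals have the form $I=(a,b]$ with $0\le a<b<\infty$. We write
\[
 N_n(I,w)=N_n(I\times C_w),\qquad N_n(I)=\sum_{w\in W}N_n(I,w).
\]
The following proposition is the only place where $\mathcal D$ is used.

\begin{proposition}\label{prop:two}
Let $I<I_1<\dots<I_p$ be disjoint time intervals with $|I|<1$, and let $w,w_1,\dots,w_p\in W$. Then
\begin{gather}
 \limsup_{n\to\infty}\E(N_n(I)-1)^+\le M|I|^2,\label{eq:rare}\\
 \limsup_{n\to\infty}\bigl|\Cov\bigl(\one\{N_n(I,w)>0\},\ \one\{N_n(I_l,w_l)=0\text{ for all }l\}\bigr)\bigr|\le M|I|^2.\label{eq:cov}
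\end{gather}
\end{proposition}

\begin{proof}
Take $R$ at least as large as every length in $W$, take $q\ge0$, and write $B_v=A_{v,R}^{(q)}$ for $v\in W$. We denote by $o^*(1)$ any term whose absolute value vanishes on taking the upper limit in $n$, then in $q$, then in $R$.

For a time interval $J$, let $J^n$ be the union of the intervals $[(i-1)r_n,ir_n)$ with $i/k_n\in J$. Its length is asymptotic to $|J|n$. Let $S(J,v)$ count the $j\in J^n$ with $\sigma^jV^n\in B_v$. Summing Lemma~\ref{lem:count} over the blocks gives
\begin{equation}\label{eq:replace}
 \E|N_n(J,v)-S(J,v)|=o^*(1).
\end{equation}

Let $\ell$ be the length of $I^n$. The variable $(\sum_vS(I,v)-1)^+$ counts the occurrences of the disjoint events $B_v$ in $I^n$ that are followed by another one in $I^n$. Its mean is therefore at most
\[
 \ell\sum_{v,v'\in W}\mu_n\bigl(B_v\cap\W^c_{[R+1,\ell)}(B_{v'})\bigr).
\]
In each summand, the lags in $[R+1,r_n)$ contribute $o^*(1)/n$ by $\mathcal D'$. The interval $[r_n,\ell)$ is admissible for large $n$, so by $\mathcal D$ its lags contribute at most $\gamma_n(q)+\ell\kappa^2/n^2$. The mean is thus at most $M|I|^2+o^*(1)$. Together with~\eqref{eq:replace}, this proves~\eqref{eq:rare}.

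For~\eqref{eq:cov}, note that $|\Cov(\xi,\zeta)|\le\E|\xi|$ whenever $0\le\zeta\le1$. First replace the second indicator by $\Pi=\one\{S(I_l,w_l)=0\text{ for all }l\}$. By~\eqref{eq:replace}, this costs $o^*(1)$. Then replace the first indicator by $S(I,w)$. Since $\one\{N>0\}=N-(N-1)^+$, this costs at most $M|I|^2+o^*(1)$, by~\eqref{eq:rare} and~\eqref{eq:replace}. It remains to show that
\[
 \Cov(S(I,w),\Pi)=\sum_{j\in I^n}\Cov\bigl(\one\{\sigma^jV^n\in B_w\},\Pi\bigr)=o^*(1).
\]
Suppose that $I_p\subset(0,1]$. For all but the last $r_n$ values of $j$, the intervals $I_l^n-j$ are admissible. So the sum is at most $n\gamma_n(q)+\kappa r_n/n=o^*(1)$ in absolute value.

In general, choose an integer $T$ with $I_p\subset(0,T-1]$, and define the counts $S$ from $T^{-1}V^{Tn}$ instead of $V^n$, keeping the intervals $J^n$. Each $B_v$ depends on finitely many letters, so Lemma~\ref{lem:rescale} shows that~\eqref{eq:replace} still holds. Repeat the preceding paragraph, applying $\mathcal D$ at sample size $Tn$ to the dilated cylinders $TA_{v,R}$. Since $r_{Tn}=o(n)$ and $k_{Tn}r_{Tn}\sim Tn$, the intervals $I_l^n-j$ are admissible at that sample size for all but the last $r_{Tn}$ values of $j$. The sum is again $o^*(1)$.
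\end{proof}

\begin{proposition}\label{prop:step}
Suppose that $\eta_n(C_w)\to\eta(C_w)$ for all $w\in W$. Let $\varphi(t,x)=\sum_{w\in W}\varphi_w(t)\one_{C_w}(x)$, where each $\varphi_w\ge0$ is a finite linear combination of indicators of time intervals with dyadic endpoints. Then $\E e^{-N_n(\varphi)}\to\E e^{-N_\infty(\varphi)}$.
\end{proposition}

\begin{proof}
Assume first that $\varphi\le1/|W|$. Let $T$ be a positive integer such that all $\varphi_w$ vanish outside $(0,T]$. Take $h$ a small negative power of $2$, so that the $\varphi_w$ are constant on each $I_l=((l-1)h,lh]$, $1\le l\le T/h$. Put $c_{l,w}=1-e^{-\varphi_w(lh)}$ and
\[
 G_l=1-\sum_wc_{l,w}\one\{N_n(I_l,w)>0\}
 =\Bigl(1-\sum_wc_{l,w}\Bigr)+\sum_wc_{l,w}\one\{N_n(I_l,w)=0\}.
\]
As $\sum_wc_{l,w}\le1$, the last expression is a convex combination. In particular $0\le G_l\le1$. We make three approximations, each with an error whose upper limit in $n$ is at most $Mh^2$ per interval.

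First, $e^{-N_n(\varphi)}=\prod_lG_l$ unless some $N_n(I_l)\ge2$, and~\eqref{eq:rare} bounds the probability of this. Second, $\prod_{k>l}G_k$ is a convex combination of the constant $1$ and of avoidance indicators of the kind in~\eqref{eq:cov}. Hence $\limsup_n|\Cov(G_l,\prod_{k>l}G_k)|\le Mh^2$, and we may replace $\E\prod_lG_l$ by $\prod_l\E G_l$, one factor at a time. Third, $\E N_n(I_l,w)\to h\eta(C_w)$. By~\eqref{eq:rare} we may then replace $\E G_l$ by $1-h\sum_wc_{l,w}\eta(C_w)$, which lies in $[0,1]$ for small $h$. Altogether,
\[
 \limsup_{n\to\infty}\Bigl|\E e^{-N_n(\varphi)}-\prod_{l=1}^{T/h}\Bigl(1-h\sum_wc_{l,w}\eta(C_w)\Bigr)\Bigr|\le3MTh .
\]
As $h\to0$, the product tends to $\exp\bigl(-\iint(1-e^{-\varphi})\,dt\,d\eta\bigr)=\E e^{-N_\infty(\varphi)}$.

For general $\varphi$, we have shown that $\E e^{-sN_n(\varphi)}\to\E e^{-sN_\infty(\varphi)}$ for all small $s>0$. These functions of $s$ are analytic and bounded by $1$ on $\operatorname{Re}s>0$. By Vitali's theorem the convergence holds on the whole half-plane, in particular at $s=1$.
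\end{proof}

We can now prove~\cite[Theorem~3.10]{Cor26}.

\begin{theorem}\label{thm:main}
Let $(\mathbf X_j)$ be a stationary sequence in $(\R^m)^d$ with thresholds satisfying~\eqref{eq:freq}. Suppose that \textup{(T1)--(T3)}, $\mathcal D$ and $\mathcal D'$ hold. Then the process $N_n$ of~\eqref{eq:Nn} converges in distribution to the Poisson process $N_\infty$ of~\eqref{eq:Ninf}, in the space of boundedly finite point measures on $[0,\infty)\times E$ with the weak$^\#$ topology.
\end{theorem}

\begin{proof}
Let $f\ge0$ be bounded and continuous and vanish outside $[0,T]\times E_\tau$, where $T$ and $\tau$ are positive integers. Consider the sets $I\times C_w$, where $I\subset(0,T]$ is a dyadic interval of length $2^{-g}$ and $w$ is a word of generation $g$ with $C_w\subset E_\tau$. Let $f_g$ equal the infimum of $f$ on each such set, and $0$ elsewhere. Then $0\le f_g\le f$, and $f_g\to f$ on $(0,T]\times E_\tau$ by~\eqref{eq:shrink}.

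Given $\varepsilon>0$, take $g\ge\tau+1$ large and then keep only finitely many words. By dominated convergence we obtain a function $\varphi\le f$ with $\iint(f-\varphi)\,dt\,d\eta<\varepsilon$. By Proposition~\ref{prop:mean}, it satisfies the hypotheses of Proposition~\ref{prop:step}.

The mean measure of $N_n$ is $\bigl(k_n^{-1}\sum_i\delta_{i/k_n}\bigr)\otimes\eta_n$. The two parts of Proposition~\ref{prop:mean} therefore give $\E N_n(f)\to\iint f\,dt\,d\eta$ and $\E N_n(\varphi)\to\iint\varphi\,dt\,d\eta$. Hence
\[
 \bigl|\E e^{-N_n(f)}-\E e^{-N_n(\varphi)}\bigr|\le\E N_n(f-\varphi)<\varepsilon
\]
for all large $n$, and also for $n=\infty$. By Proposition~\ref{prop:step}, $\limsup_n|\E e^{-N_n(f)}-\E e^{-N_\infty(f)}|\le2\varepsilon$. The Laplace criterion completes the proof.
\end{proof}

\section{Consequences for the spectral measure}\label{sec:spectral}

Under the hypotheses of Theorem~\ref{thm:main}, the spectral measure of~\cite[Section~4]{Cor26} and its representation in the style of de Haan and Resnick~\cite{dHR77} can be read off from $\eta$. Let
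\[
 \mathbf m(x)=\Bigl(\inf_j|x_{j,i}|\Bigr)_{1\le i\le d},\qquad
 \Sigma_d=\{\omega\in[1,\infty]^d:\min_i\omega_i=1\}.
\]
The map $\mathbf m\colon E\to(0,\infty]^d$ is continuous, because each $1/\mathbf m_i$ is $1$-Lipschitz for $\dist$. Define the measure $H=\Gamma\,\mu(\mathbf m(\tK)\in\cdot\,)$ on $\Sigma_d$. Put $\rho_n=L(\mathbb X_{n,1})$ and, when $\rho_n<\infty$, $\omega_n=\mathbf m(\mathbb X_{n,1})/\rho_n$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the measures $k_n\mu(\rho_n<1,\ \omega_n\in\cdot\,)$ converge weakly to $H$. For all $\tau_1,\dots,\tau_d>0$,
\[
 \mu\Bigl(\max_{0\le j<n}|X_{j,i}|\le u_{n,i}(\tau_i)\text{ for all }i\Bigr)
 \longrightarrow\exp\Bigl(-\int_{\Sigma_d}\max_i\frac{\tau_i}{\omega_i}\,H(d\omega)\Bigr).
\]
\end{corollary}

\begin{proof}
The first claim is Proposition~\ref{prop:mean} with $\tau=1$, pushed forward by $\mathbf m/L$.

For the second, let $\psi=\max_i\tau_i/\mathbf m_i$. This function is continuous and satisfies $\psi(ux)=\psi(x)/u$. Hence $\eta(\psi=1)=0$, and the bounded set $O=\{\psi>1\}$ has measure $\eta(O)=\Gamma\,\E\psi(\tK)$, which is the integral in the statement. As $[0,1]\times O$ is a continuity set, Theorem~\ref{thm:main} gives $\mu(N_n([0,1]\times O)=0)\to e^{-\eta(O)}$. By~\eqref{eq:inverse}, this is the event in the statement with $j$ restricted to $[0,k_nr_n)$. Fewer than $k_n$ indices remain, and they change the probability by $O(k_n/n)$.
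\end{proof}

\end{document}
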